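# Decentralized Contextual Bandits with Linear Memory and Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits on a network of $N$ nodes whose reward parameters consist of a shared block of dimension $d_c$ and node-specific blocks of dimensions $d_{i,s}$. Existing guarantees for pooling the shared block rely on stored Gram matrices or on assumptions about their spectra. We show that neither is needed, and that frequent communication is not needed either. For i.i.d. contexts with arbitrary, unknown, node-specific distributions, we attain the centralized minimax regret $\tilde O(\sigma\sqrt{d_cNT}+\sigma\sum_i\sqrt{d_{i,s}T})$, where $\sigma$ is the noise level, up to an additive term polylogarithmic in the horizon $T$. Each node uses memory nearly linear in its own dimension and time nearly linear in its input. It sends only $\tilde O(d_c^3)$ bits over the entire horizon. The algorithm averages local estimates with matrix weights that are never stored. Whenever a weight matrix is needed, its owner rebuilds it from fresh data, and a randomized rounding scheme makes the rebuilt matrix exactly the same each time.

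## 1. Introduction

A platform that prices one service in many cities must learn some effects that are common to all cities and others that are particular to each. Learning separately pays for the common effects $N$ times. Pooling all data pays for them once, but it requires a central model and steady traffic.

Deng and Jia (2025) formulated this problem as a contextual bandit over a network and proposed two intermediate methods. NetLinUCB averages local ridge estimates with scalar weights. It needs quadratic memory, and its bound depends on the smallest eigenvalue of the context covariance. Net-SGD-UCB uses momentum stochastic gradient descent (SGD) and linear memory. Its stated bound has no eigenvalue condition, but the proof has a gap (Remark 2). Both methods communicate in every round.

Their work raises a basic question. **Can nodes that store only a few vectors, and rarely communicate, learn as fast as a central learner, for every context distribution?**

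The obstacle is conditioning. Different nodes observe different directions well, so their estimates should be combined with matrix weights. In the worst case, these weights must resolve eigenvalues smaller than $1/T$. A node cannot store such a matrix. Exchanging gradients avoids storing it, but even accelerated methods then use on the order of $\sqrt T$ exchanges. We show that the answer is nevertheless yes.

### 1.1. Related Work

**Global and Local Learning.** Rewards with shared and specific blocks go back to Li et al. (2010). Li and Wang (2022) and Das and Sinha (2024) analyze such models under diversity conditions, using stored Gram matrices.

**Communication-Efficient Bandits.** For a fully shared parameter, Wang et al. (2020) handle adversarial contexts with $O(N^{3/2}d^3)$ transmitted numbers. Amani et al. (2023) need only $\tilde O(d)$ numbers per node when all nodes have the same known or estimated context distribution, and they show that $\Omega(d)$ bits per node are necessary. Both methods store $d\times d$ matrices. Yang et al. (2026) replace these matrices with sketches, and their regret grows with the discarded part of the spectrum.

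**First-Order Methods.** Ding et al. (2021) analyze an SGD-based bandit under a diversity condition. Jain et al. (2018) and Varre and Flammarion (2022) accelerate SGD for least squares under a bound on the statistical condition number. Our Lemma 2 is a variant of the latter result.

We borrow several other ideas:

- Batched elimination follows Ruan et al. (2021).
- Sketching and capping leverage scores come from Spielman and Srivastava (2011) and Cohen et al. (2015). Agarwal et al. (2020) combine leverage scores with acceleration.
- Our intervals combine the replicate hull of Kuchibhotla et al. (2024) with the random priors of Osband et al. (2018).
- Randomly shifted rounding for consistent recomputation is due to Saks and Zhou (1999); see also Impagliazzo et al. (2022).
- Our solver builds on Wiedemann (1986). Liu et al. (2025) solve explicitly given integer systems in linear space.

### 1.2. Our Contributions

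Write $d_i=d_c+d_{i,s}$ and
$$R^*=\sigma\sqrt{d_cNT}+\sigma\sum_{i=1}^N\sqrt{d_{i,s}T}.$$
No algorithm can improve on the order of $R^*$ (Proposition 1). We give two algorithms that attain it with $\tilde O(d_i)$ memory per node and no diversity condition.

- **Net-Momentum** exchanges gradients of the shared block. Its regret is $\tilde O(R^*+\sum_i d_i)$, and it does not need to know $\sigma$ (Theorem 1).
- **Net-Recompute**, our main result, sends $\tilde O(d_c^3)$ bits per node in total. Its regret is $\tilde O(R^*)$ plus a term polylogarithmic in $T$ (Theorem 2).

Switching from the first to the second keeps the regret of Theorem 1 with communication polylogarithmic in $T$ (Corollary 1).

The main new tool is Proposition 3. It turns a stream of samples into repeatable, exact access to one fixed spectral approximation of an ill-conditioned covariance matrix, using linear memory.

### 1.3. Structure of the Paper

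Section 2 states the model, Section 3 the algorithms, and Section 4 the guarantees. Section 5 concludes. Supporting proofs are in Appendices A and B.

## 2. Problem Formulation

In round $t\le T$, node $i$ receives a menu of $K$ vectors $\mathbf x_{i,t}^k\in\mathbb R^{d_i}$. It selects an arm $k=a_{i,t}$ and observes $(\mathbf x_{i,t}^k)^\top\theta_i+\epsilon_{i,t}^k$. We list node-specific coordinates first, so $\mathbf x=(\mathbf x_s,\mathbf x_c)$ and $\theta_i=(\theta_{i,s},\theta_c)$. The block $\theta_c\in\mathbb R^{d_c}$, with $d_c\ge1$, is common to all nodes.

**Definition 1 (Cumulative regret).**
$$R(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\Big[\max_k(\mathbf x_{i,t}^k)^\top\theta_i-(\mathbf x_{i,t}^{a_{i,t}})^\top\theta_i\Big].$$

**Assumption 1.** All feature vectors and all $\theta_i$ have Euclidean norm at most one.

**Assumption 2.** The menus and noises of the network are i.i.d. across rounds. Given the menus, the noises at different nodes are independent. Each is symmetric about zero, with variance at most $\sigma^2$, where $0<\sigma\le1$.

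The distribution of the menus is unknown. It may differ across nodes, and menus in the same round may be dependent.

The network is complete, as in Deng and Jia (2025), but each node will contact at most three others. A message takes one round. We measure memory in stored numbers and time in arithmetic operations. Memory excludes the current menu and $O(K)$ scratch cells used to process it. The SGD computations use real arithmetic. The exact linear algebra and the messages of Net-Recompute are counted in bits.

Let $\Lambda=\log(2KNT)$. The notation $\tilde O$ hides only absolute constants and powers of $\Lambda$. The letter $C$ denotes an absolute constant that may change, and $\|v\|_G^2=v^\top Gv$.

**Remark 1 (Arm-specific parameters).** Deng and Jia use one context and a separate parameter for each arm. To obtain their model, place the context in the $k$-th of $K$ blocks and divide the rewards by $\sqrt K$. After scaling back, our leading term becomes $\sqrt K R^*$, with memory and time per round $\tilde O(Kd_i)$. Proposition 1 shows that this dependence on $K$ is optimal.

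**Remark 2 (The Net-SGD-UCB bound).** Its proof uses a logarithmic bound on $\sum_t\mathbf x_t^\top G_t^{-1}\mathbf x_t$. In that proof, $G_t$ is an exponential moving average whose diagonal entries have mean at most $1+\sigma^2$. If the context is always the first basis vector, Jensen's inequality makes the expected sum at least $T/(1+\sigma^2)$. We therefore do not rely on that result.

## 3. Online Algorithms

### 3.1. Groups and Elimination

Let $g_i$ be the largest power of two not exceeding $\min\{N,\max(1,d_c/d_{i,s})\}$, where $d_c/0=\infty$. Split the nodes with a given value of $g_i$ into groups of that size, leaving at most one smaller group. Groups work separately, each along a binary tree. For a fixed group, $g$ denotes its size and $p=d_c+\sum_{i\in\text{group}}d_{i,s}$ its number of parameters.

An *interval procedure* with parameter $n$ observes a fixed policy for between $n$ and $\tilde O(n)$ rounds. It leaves each node with $\tilde O(1)$ vectors, from which the node can compute an interval for $\mathbf x^\top\theta_i$ at any $\mathbf x$.

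**Algorithm 1 (Elimination).** The sets below are functions of the menu and are recomputed in every round. Let $\mathcal A_1=[K]$. In epoch $e=1,2,\ldots$:

1. Set $n=2^e$ and $\mathcal U_1=\mathcal A_e$.
2. In stage $r=1,\ldots,\lceil\log_2K\rceil+1$, play uniformly from $\mathcal U_r$ and run the interval procedure. Let $\mathcal U_{r+1}$ contain the $\lceil|\mathcal U_r|/2\rceil$ arms of $\mathcal U_r$ with the widest resulting intervals.
3. Give each arm its narrowest interval from this epoch. Let $\mathcal A_{e+1}$ contain the arms of $\mathcal A_e$ whose upper endpoint is at least every lower endpoint in $\mathcal A_e$.

We describe and analyze each stage conditionally on its past. Its rounds are then i.i.d., and its played features do not depend on its noise.

### 3.2. Runs, Sample Weights and Intervals

Set $m=\lceil C_0\Lambda\rceil$ for a large absolute constant $C_0$.

**Runs.** A run takes a start $w_0$, a weight function $\omega$ with values in $(0,1]$, a ridge level $\lambda\in[0,1]$, and a parameter $\chi\ge1$. Put $\alpha=1/32$, $\eta=1/(512\chi)$ and $v_0=0$. Each step takes a fresh batch of pairs $(\phi,y)$ and computes
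$$\begin{aligned}\nabla_t&=\operatorname{avg}\big[\omega(\phi)(\phi^\top w_t-y)\phi\big]+\lambda(w_t-w_0),\\ v_{t+1}&=v_t+\nabla_t,\qquad w_{t+1}=w_t-\alpha\nabla_t-\eta v_{t+1}.\end{aligned}\tag{1}$$
A run of length $n$ returns $\bar w=n^{-1}\sum_{t<n}w_t$. Unless stated otherwise, the length is $n$ and $\lambda=0$.

For fixed features, the output is linear in the start and the labels. A run started at $w$ with labels $\phi^\top w$ never moves. Indexing the samples by $\nu$, we therefore have
$$\bar w=Mw_0+\sum_\nu c_\nu y_\nu,\qquad M+\sum_\nu c_\nu\phi_\nu^\top=I,\tag{2}$$
where $M$ and $c_\nu$ depend on neither the start nor the labels.

In a *joint run*, node $i$ embeds its played vector as $\phi=(\mathbf x_c,0,\ldots,\sqrt g\,\mathbf x_s,\ldots,0)\in\mathbb R^p$. A batch consists of the group's $g$ samples from one round. The true parameter is $w^*=(\theta_c,(\theta_{i,s}/\sqrt g)_i)$. Since $(\phi_i^\top v)^2\le\|v_c\|^2+g\|v_i\|^2$,
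$$\|w^*\|\le1,\qquad \operatorname{avg}\phi\phi^\top\preceq I,\qquad\|\phi\|^2\le g.\tag{3}$$
Each node holds the shared block and its own block. Only the shared blocks of the start and the gradients are transmitted, so a step takes $O(\log 2g)$ rounds. A *solo run* is the case of a single node and needs no communication.

**Sample weights.** Given a cap $\kappa\ge1$, the routine Weights$(\kappa)$ starts from $\omega_0\equiv2^{-J}$, where $J=\lceil\log_2(gn)\rceil$. For $j=0,\ldots,J-1$:

1. Perform $m$ runs with weights $\omega_j$, $\chi=n$, starts $\mathcal N(0,I)$, and artificial labels $\mathcal N(0,g/\omega_j(\phi))$. Call the outputs $u_1,\ldots,u_m$.
2. Define $\hat\ell_j(\phi)=5n\max_h(\phi^\top u_h)^2$.
3. Set $\omega_{j+1}(\phi)=2\omega_j(\phi)$ if $2\omega_j(\phi)\hat\ell_j(\phi)\le\kappa$, and $\omega_{j+1}(\phi)=\omega_j(\phi)$ otherwise.

The output $\omega_J$ is represented by $Jm$ stored vectors.

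**Intervals.** Given $m$ independent estimates, called replicates, form their $m$ predictions at $\mathbf x$. Discard the $\lfloor m/20\rfloor$ largest and the $\lfloor m/20\rfloor$ smallest. Take the range of the rest, widen it by $1/n$ on each side, and project the endpoints onto $[-1,1]$.

### 3.3. Net-Momentum

For each $\kappa\in\{1,2,4,\ldots,n/2\}$, obtain $\omega^\kappa$ from Weights$(\kappa)$ using joint runs. Put $\omega^n\equiv1$. For each of these caps, including $\kappa=n$, perform $m$ joint runs on the real rewards, with weights $\omega^\kappa$, $\chi=\kappa$ and starts $\mathcal N(0,I)$. This gives one interval per cap. Report the narrowest.

### 3.4. Net-Recompute

This procedure is given $\sigma$. For a large absolute constant $C_1$, set
$$n^*=\frac{C_1g^7p^{20}}{\sigma^6},\quad\lambda=\frac{\sigma^2}{g^2n},\quad\kappa=\frac{gp}{\sigma^2},\quad\kappa'=\frac{\kappa}{\lambda n},\quad n_0=\Big\lfloor\frac n{5d_c^4}\Big\rfloor.$$

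Each node first forms a *local interval* from $m$ solo runs on its rewards, with no ridge term, $\omega\equiv1$, $\chi=n$ and starts $\mathcal N(0,I)$. If $n<n^*$, the procedure stops there.

Otherwise, node $i$ obtains $\omega_i$ from Weights$(\kappa)$ using solo runs. Define
$$H_i=\mathbb E[\omega_i(\mathbf x)\mathbf x\mathbf x^\top],\qquad G_i=H_i+\lambda I.$$
Let $S_i$ be the Schur complement of $G_i$ on the shared block. Thus
$$S_i^{-1}=(G_i^{-1})_{cc},\qquad\|u\|_{S_i}^2=\min_v\|(v,u)\|_{G_i}^2.\tag{4}$$
A *ridge run* is a solo run with weights $\omega_i$, ridge level $\lambda$ and $\chi=2\kappa'$, possibly on a subset of the coordinates.

**Weight matrices.** The natural averaging weights are the $S_i$. Their entries can generally be estimated only to accuracy $n^{-1/2}$, which is much larger than $\lambda$. Entrywise rounding would therefore destroy the small eigenvalues. We round a triangular factor instead, letting each entry compensate for the earlier rounding errors.

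Fix a node. For each coordinate $l$, let $a_l$ minimize
$$\mathbb E[\omega_i(\mathbf x)(x_l-a^\top\mathbf x_{<l})^2]+\lambda\|a\|^2.$$
Let $\tau_l^2\in[\lambda,2]$ be the minimum value plus $\lambda$. A ridge run of length $n_0$, started at zero with labels $x_l$, gives an estimate $\hat a_l$.

For each shared coordinate $l$, the node stores two numbers.

- **A shift** $\upsilon_l$, drawn independently and uniformly from $[0,1)$.
- **A scale** $\hat\tau_l$. The node computes one $\hat a_l$, averages $\omega_i(\mathbf x)(x_l-\hat a_l^\top\mathbf x_{<l})^2$ over $n_0$ fresh rounds, adds $\lambda(1+\|\hat a_l\|^2)$, and clips the result to $[\lambda,2]$. Then $\hat\tau_l$ is the largest power of two whose square is at most half of this estimate.

Put $\gamma_l=\hat\tau_l/(8d_c)$ and $\operatorname{round}_l(z)=\gamma_l\lfloor z/\gamma_l+\upsilon_l\rfloor$.

**Definition 2 (Weight matrix).** For each shared coordinate $j$, define $b^j\in\mathbb R^{d_i}$ by
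$$b^j_l=0\ \ (l<j),\qquad b^j_j=\hat\tau_j,\qquad b^j_l=\operatorname{round}_l(a_l^\top b^j_{<l})\ \ (l>j).\tag{5}$$
Let $B_i$ have the shared blocks of these vectors as its columns. Set $\tilde S_i=B_iB_i^\top$.

To multiply a vector by $\tilde S_i$, the node *recomputes* the columns one at a time, accumulating each column's contribution and then discarding it. For every entry in (5), it substitutes a fresh $\hat a_l$ for the unknown $a_l$.

**Algorithm 2 (One pooled replicate).** Each step uses fresh rounds.

1. Node $i$ draws $w_{0,i}\sim\mathcal N(0,gI)$ and performs a ridge run on its rewards. Let $\hat\theta_{i,c}$ be the shared block of the output.
2. Each node generates its shifts and scales.
3. The root computes and broadcasts
$$\hat\theta_c=\Big(\sum_i\tilde S_i\Big)^{-1}\sum_i\tilde S_i\hat\theta_{i,c}.\tag{6}$$
For this purpose, the $\hat\theta_{i,c}$ are rounded to multiples of $n^{-10}$, the system is scaled to integers, and Lemma 5 solves it to accuracy $n^{-10}$ per coordinate. Matrix–vector products are computed by recomputation at the nodes and summed along the tree.
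4. Node $i$ refits its own block by a ridge run with features $\mathbf x_s$ and labels equal to the reward minus $\mathbf x_c^\top\hat\theta_c$. The start is the node-specific block of $w_{0,i}$. The replicate is this output together with $\hat\theta_c$.

Each step has a fixed budget of rounds, messages and integer lengths. A replicate that would exceed a budget returns zero.

The group forms a *pooled interval* from $m$ independent replicates. Each node reports the narrower of its local and pooled intervals.

## 4. Theoretical Performance Guarantee

### 4.1. The Centralized Benchmark

The following bound comes from a standard testing argument.

**Proposition 1.** *If $K\ge2$ and $T\ge\max_id_i^2$, every algorithm, centralized or not, has regret $\Omega(R^*)$ on some instance with Gaussian noise. In the model of Remark 1, with $T\ge K\max_id_i^2$, the bound is $\Omega(\sqrt KR^*)$.*

### 4.2. Analysis of the Common Components

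Expectations over a feature vector refer to the vector played by a uniformly random group member in a fresh round of the stage. We write $W$ for the width of its interval. The results of this subsection are proved in Appendix A.

**Lemma 1 (Groups).** *Every member $i$ of a group satisfies $g\le g_i$ and $d_i\le p\le2d_i$. Also, $\sigma\sum_{\rm groups}\sqrt{gpT}\le7R^*$.*

**Proposition 2 (From widths to regret).** *Suppose each interval misses the mean of any fixed vector with probability $\tilde O((KNT)^{-2})$. Suppose also that, for some $\beta\ge1$,*
$$\mathbb EW\le\tilde O\big(\sigma\sqrt{p/(gn)}+\beta/n\big).\tag{7}$$
*Then the group's regret under Algorithm 1 is $\tilde O(\sigma\sqrt{gpT}+g\beta)$.*

**Lemma 2 (Momentum).** *Consider a run in dimension at most $p$ with $\nabla_t=\hat H_te_t-\xi_t$, where $e_t=w_t-w^\circ$. Suppose the pairs $(\hat H_t,\xi_t)$ are i.i.d. and independent of $e_0$. With $H=\mathbb E\hat H_t$, assume*
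$$0\preceq\hat H_t\preceq2I,\quad\hat H_t\preceq\chi(H+I/n),\quad\mathbb E\xi_t=0,\quad\mathbb E\xi_t\xi_t^\top\preceq s^2H,\quad\mathbb Ee_0e_0^\top\preceq\rho^2I.$$
*Then $\bar e=\bar w-w^\circ$ satisfies:*

*(a) $\mathbb E\|\bar e\|_H^2\le Cp(s^2/n+\chi\rho^2/n^2)$;*

*(b) if $e_0=0$ and $H\succ0$, then $\mathbb E\bar e\bar e^\top\preceq Cs^2H^{-1}/n$.*

For the next lemma, put $H_\omega=\mathbb E[\omega(\phi)\phi\phi^\top]$ and $\ell_j(\phi)=\phi^\top(H_{\omega_j}+I/n)^{-1}\phi$.

**Lemma 3 (Sample weights).** *Replacing $\hat\ell_j$ by $\max(\hat\ell_j,\ell_j)$ throughout changes the regret by $\tilde O(1)$. After this replacement, the output of* Weights$(\kappa)$ *satisfies*
$$\omega(\phi)\phi\phi^\top\preceq\kappa(H_\omega+I/n)\ \text{ whenever }\|\phi\|^2\le g,\qquad\mathbb P(\omega(\phi)<1)\le\tilde O(p/\kappa).$$

From now on we analyze the algorithms with this replacement.

**Lemma 4 (Intervals).** *Let $\mu\in[-1,1]$ and $n\le T$. Let $(Y_j,Y_j^\circ)$, $j\le m$, be i.i.d. with $\mathbb P(|Y_j-Y_j^\circ|>1/n)\le1/200$. Suppose that, conditionally on some $\sigma$-field,*
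$$Y_j^\circ-\mu=a^\top(w_0-w)+\varepsilon,$$
*where $a$ is fixed, $w_0\sim\mathcal N(0,\rho^2I)$, $\|w\|\le\rho$, and $\varepsilon$ is symmetric and independent of $w_0$. Then the interval built from the $Y_j$ misses $\mu$ with probability at most $(KNT)^{-2}$. Its mean squared width is at most $C(\mathbb E(Y_1^\circ-\mu)^2+n^{-2})$.*

### 4.3. Regret Analysis for Net-Momentum

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with Net-Momentum has regret*
$$R(T)=\tilde O\Big(R^*+\sum_id_i\Big).$$
*Node $i$ stores $\tilde O(d_i)$ numbers. In each round it performs $\tilde O(Kd_i)$ operations and sends $O(d_c)$ numbers.*

*Proof.* Let $W_\kappa$ be the width for cap $\kappa$. By (2), a replicate's prediction error is
$$\phi^\top M(w_0-w^*)+\sum_\nu(\phi^\top c_\nu)\epsilon_\nu.$$
Conditioning on the features, Lemma 4 applies with $Y_j=Y_j^\circ$ and gives coverage. Lemma 2(a), with $s^2=\sigma^2/g$, $\rho^2=2$ and $\chi=\kappa$, then gives
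$$\mathbb E[\omega^\kappa(\phi)W_\kappa^2]\le Cp\Big(\frac{\sigma^2}{gn}+\frac\kappa{n^2}\Big).$$

Let $\pi_\kappa$ be the probability that $\kappa$ is the smallest cap with $\omega^\kappa(\phi)=1$. Such a cap exists because $\omega^n\equiv1$. Lemma 3, applied to $\kappa/2$, gives $\kappa\pi_\kappa\le\tilde O(p)$. For $\kappa=1$ this bound is trivial. By Cauchy–Schwarz,
$$\mathbb EW\le\sum_\kappa\sqrt{\pi_\kappa\,\mathbb E[\omega^\kappa W_\kappa^2]}\le\tilde O\big(\sigma\sqrt{p/(gn)}+p/n\big).$$
Proposition 2 with $\beta=p$ and Lemma 1 give the regret bound.

There are $\tilde O(1)$ runs in total, and each leaves one vector at each node. A round requires $\tilde O(K)$ inner products, sorting, and at most one update (1). ∎

### 4.4. Regret Analysis for Net-Recompute

The next three results are proved in Appendix B. The two propositions concern one replicate with $n\ge n^*$, conditionally on the $\omega_i$. Call a scale *valid* if $\tau_l/4\le\hat\tau_l\le\tau_l$.

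**Proposition 3 (Exact recomputation).** *If the scales of node $i$ are valid, then*
$$S_i/64\preceq\tilde S_i\preceq2S_i.\tag{8}$$
*With probability at least $1-1/400$, all scales in the group are valid, and each of $6d_c^2$ recomputations at every node returns exactly $B_i$.*

**Lemma 5 (Solving in linear space).** *Let $L\ge\max(10,\log_2d)$ be an integer, let $A\in\mathbb Z^{d\times d}$ be symmetric positive definite, and let $v\in\mathbb Z^d$. Suppose all entries of $A$, $v$ and $A^{-1}v$ have magnitude at most $2^L$. With probability at least $1-2^{-L}$, one can compute $A^{-1}v$ to error at most one per coordinate. This takes $O(dL)$ bits of memory, $d^3L^{O(1)}$ bit operations, and at most $5d^2$ products of $A$ with a vector modulo $O(L)$-bit primes.*

The *ideal replicate* replaces every invalid scale by a valid power of two. It uses the matrices of Definition 2 and evaluates (6) exactly. Let $f_i$ be its output at node $i$ minus $\theta_i$.

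**Proposition 4 (Pooling).** *The ideal replicate satisfies*
$$\sum_{i\in\rm group}\mathbb E\|f_i\|_{H_i}^2\le C\sigma^2p/n.$$
*With probability at least $1-1/200$, the actual replicate is within Euclidean distance $1/n$ of the ideal one at every node. Lemma 5 is used with $L=O(\log n)$.*

**Theorem 2 (Main result).** *Under Assumptions 1 and 2, Algorithm 1 with Net-Recompute has regret*
$$R(T)=\tilde O\Big(\sigma\sqrt{d_cNT}+\sigma\sum_i\sqrt{d_{i,s}T}+\sigma^{-3}\sum_ig_i^4d_i^{11}\Big).$$
*Node $i$ stores $\tilde O(d_i)$ numbers and performs $\tilde O(Kd_i)$ operations per round. Over all $T$ rounds, it sends and receives $O(d_c^3\Lambda^4)$ bits.*

*Proof.* Lemmas 2(a) and 4 show that the local intervals cover and that $\mathbb EW_{\rm loc}^2\le Cp/n$. For $n<n^*$, this gives $\mathbb EW\le C\sqrt{pn^*}/n$.

Let $n\ge n^*$. Condition on the features and the weight matrices of an ideal replicate. These do not depend on its starts or its noises. By (2) and (6), each $f_i$ is a linear function of the noises and of the stacked vector $(w_{0,j}-\theta_j)_j$. The stacked start is $\mathcal N(0,gI)$, and $\sum_j\|\theta_j\|^2\le g$. Lemma 4 and Proposition 4 therefore give coverage and
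$$\mathbb E[\omega_i(\mathbf x)W_{\rm pool}^2]\le C\big(\sigma^2p/(gn)+n^{-2}\big).$$
By Lemma 3, $\mathbb P(\omega_i(\mathbf x)<1)\le\tilde O(\sigma^2/g)$. Hence
$$\mathbb EW\le\sqrt{\mathbb E[\omega_iW_{\rm pool}^2]}+\sqrt{\mathbb P(\omega_i<1)\,\mathbb EW_{\rm loc}^2}\le\tilde O\big(\sigma\sqrt{p/(gn)}+1/n\big).\tag{9}$$
Thus (7) holds for every $n$, with $\beta=\sqrt{pn^*}\le Cg^4p^{11}/\sigma^3$. Proposition 2 and Lemma 1 give the regret bound.

A replicate needs at most $5d_c^2+1$ recomputations, including one for the right side of (6). Each uses at most $d_c^2/2$ short runs. Together with scale estimation, they occupy at most $5d_c^4n_0\le n$ rounds. Message passing and the root's arithmetic fit into $O(n)$ further rounds at $\tilde O(d_c)$ operations per round.

Beyond its $\tilde O(1)$ stored vectors, a node holds its shifts and scales, one column, one run, and at most the solver's state. A replicate uses $O(d_c^2)$ messages of $O(d_c\Lambda)$ bits per tree edge. There are $O(\Lambda^3)$ replicates in total. ∎

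**Corollary 1.** *Use Net-Momentum when $n<n^*$ and Net-Recompute otherwise. The regret is $\tilde O(R^*+\sum_id_i)$, with the same memory and time. Node $i$ sends $\tilde O(g_i^7d_i^{21}/\sigma^6)$ numbers in total.*

*Proof.* By the proof of Theorem 1 and by (9), condition (7) holds with $\beta=p$. The early stages transmit $\tilde O(d_cn^*)$ numbers per node. ∎

### 4.5. Comparisons and Insights

Table 1 takes $\sigma=1$, equal node-specific dimensions $d_s$, and $d=d_c+d_s$. It treats $K$ as fixed and omits logarithms and additive terms. The constant $c$ is the diversity constant of Deng and Jia.

**Table 1. Leading regret and resources.**

| Method | Regret | Memory | Total traffic per link |
|---|---|---|---|
| Separate SupLinUCB (Chu et al. 2011) | $N\sqrt{dT}$ | $d^2$ per node | none |
| Centralized SupLinUCB | $\sqrt{d_cNT}+N\sqrt{d_sT}$ | at least $d^2$ at a server | $dT$ |
| NetLinUCB, as stated | $\sqrt{d_cNT/c}+Nd_s\sqrt T$ | $d^2$ per node | $d_cT$ |
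| Net-Momentum | $\sqrt{d_cNT}+N\sqrt{d_sT}$ | $d$ per node | $d_cT$ |
| Net-Recompute | $\sqrt{d_cNT}+N\sqrt{d_sT}$ | $d$ per node | $d_c^3$ |

Momentum has a specific role here. Averaging reduces variance but not bias, so pooling needs a ridge level below $1/n$. Plain SGD would take about $1/\lambda>n$ samples for even one such regression. Momentum takes about $\lambda^{-1/2}$, up to factors independent of $n$. This leaves time for the many regressions that replace the stored matrix.

The grouping also shows that about $d_c/d_s$ partners are enough for the minimax rate. Beyond that point, the node-specific term dominates.

## 5. Conclusion

With i.i.d. contexts, centralized minimax regret is compatible with nearly linear memory, nearly linear time and polylogarithmic communication, however ill-conditioned the contexts are.

The result has limits. The threshold $n^*$ is a polynomial of high degree, so Theorem 2 establishes what is possible and is not a practical recipe. We do not claim that the additive terms or the $d_c^3$ communication cost are optimal. We also have not analyzed floating-point error in the SGD runs. Finally, recomputation relies on a stationary context distribution, and the argument does not cover adversarial contexts.

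## Appendix A. Supporting Results for the Common Components

**Proof of Proposition 1.** Consider a block of dimension $d$ that is observed $n$ times. We use either the shared block, with $n=NT$, or all node-specific blocks at once, each with $n=T$. The larger of the two resulting bounds is at least half their sum.

Each menu offers $\pm e_j$ for a uniformly random $j\in[d]$. The parameter has independent uniform signs and coordinates of magnitude $\Delta=(\sigma/4)\sqrt{d/n}$, so its norm is at most one. Let $n_j$ count the appearances of $j$. Since $n\ge d$,
$$\mathbb E[n_j\mathbf 1\{n_j>4n/d\}]\le\frac{d\,\mathbb En_j^2}{4n}\le\frac n{2d}.$$
Condition on the menus and the other coordinates, and suppose $n_j\le4n/d$. By Pinsker's inequality, setting coordinate $j$ to zero changes the law of the history by at most $\Delta\sqrt{n_j}/(2\sigma)\le1/4$ in total variation. On average over the sign, at least a quarter of these $n_j$ choices are therefore wrong. Summing over $j$ gives regret $\Omega(\Delta n)$.

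For arm-specific parameters, use context $e_j$. Give one uniformly random arm the mean $\Delta=(\sigma/4)\sqrt{Kd/n}$ there, and give the others mean zero. Compare with the all-zero coordinate and average over the good arm. Pinsker's and Jensen's inequalities bound the fraction of correct choices by $1/K+\Delta\sqrt{n_j/K}/(2\sigma)\le3/4$. The regret is again $\Omega(\Delta n)$. ∎

**Proof of Lemma 1.** Put $k_i=\max(d_c/N,d_{i,s})$. If $g_i\ge2$, every member has node-specific dimension at most $d_c/g_i$, so $p\le2d_c$. Moreover, $g_i>d_c/(2k_i)$, so a full group has $p/g\le4k_i$. If $g_i=1$, then $N=1$ or $d_c<2d_{i,s}$, and $p=d_i\le3k_i$.

Full groups thus contribute at most $2\sum_i\sqrt{k_i}$ to $\sum\sqrt{gp}$. There is at most one smaller group for each power of two $h\le N$. These contribute at most $\sum_h\sqrt{2hd_c}\le5\sqrt{Nd_c}$. ∎

**Proof of Proposition 2.** Consider a fresh menu in epoch $e+1$. By a union bound, menus for which some earlier interval fails contribute $\tilde O(1)$ to the total regret. On every other menu, an optimal arm survives. Each arm of $\mathcal A_{e+1}$ then has gap at most twice the largest assigned width in $\mathcal A_e$.

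Let $\bar W_r$ be the average stage-$r$ width over $\mathcal U_r$ in epoch $e$. An arm dropped after stage $r$ has width at most $2\bar W_r$, since at least half of $\mathcal U_r$ is as wide. The last stage contains one arm, whose width equals its average. Every surviving arm therefore has gap at most $4\sum_r\bar W_r$.

Stage $r$ plays uniformly on $\mathcal U_r$. The expectation of $\bar W_r$, averaged over the group, is thus the left side of (7). Epoch $e+1$ lasts $\tilde O(n)$ rounds, with $n=2^e\le T$, so it costs $\tilde O(\sigma\sqrt{gpT}+g\beta)$. There are $O(\Lambda)$ epochs, and the first costs $\tilde O(g)$. ∎

**Proof of Lemma 2.** *Scalar dynamics.* For $0<h\le2$, consider the map
$$v'=v+he,\qquad e'=e-\alpha he-\eta v',$$
and the energy $V=he^2+\eta hev+(1-\alpha h/2)\eta v^2$. Expanding gives
$$V'=V-\alpha h^2(2-\alpha h-\eta h/2)e^2\le V-\alpha h^2e^2.$$
Since $\eta\le\alpha=1/32$, we also have $V\ge(he^2+\eta v^2)/2$. Every trajectory therefore satisfies
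$$h\sum_{t<n}e_t^2\le V_0\min\Big(2n,\frac1{\alpha h}\Big)\le\frac{V_0}\alpha\min(n,1/h).$$

Let $(P_t,R_t)$ be the trajectory of $(e,v)$ from $(1,0)$, for which $V_0=h$. Let $(Q_t,P'_t)$ be the trajectory from $(-\alpha-\eta,1)$, for which
$$V_0=\alpha h(\alpha+\eta/2)+\eta\le2\alpha^2h+\eta.$$
The sequences $P_t$ and $P'_t$ satisfy the same second-order recurrence, and both begin with $1,\ 1-(\alpha+\eta)h$. Hence $P'_t=P_t$. We obtain
$$P_t^2\le2,\quad R_t^2\le\frac{2h}\eta,\quad\sum_{t<n}P_t^2\le\frac{2}{\alpha(h+1/n)},\quad h\sum_{t<n}Q_t^2\le2\alpha+\frac{2\eta}{\alpha(h+1/n)}.\tag{10}$$
These trajectories are polynomials in $h$, so (10) also holds at $h=0$. Below we evaluate them at the matrix $H$.

*Noise.* Write $\nabla_t=He_t+\zeta_t$. The vectors $\zeta_t=(\hat H_t-H)e_t-\xi_t$ are martingale differences in the range of $H$, and
$$e_t=P_te_0+\sum_{k<t}Q_{t-1-k}\zeta_k,\qquad nH\bar e=R_ne_0+\sum_{k<n}(P_{n-1-k}-I)\zeta_k.\tag{11}$$
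The second identity uses $v_n=\sum_{t<n}\nabla_t$.

Put $A=(H+I/n)^{-1}$ and $\mathcal T(X)=\mathbb E[\hat H_tX\hat H_t]$. The map $\mathcal T$ preserves the semidefinite order. The hypotheses give $\mathcal T(I)\preceq2H$ and $\mathcal T(A)\preceq\chi H$. Also,
$$Z_t:=\mathbb E\zeta_t\zeta_t^\top\preceq2\mathcal T(\mathbb Ee_te_t^\top)+2s^2H.$$
Let $D=2\alpha I+(2\eta/\alpha)A$. By (10) and the choice of step sizes,
$$\sum_{t<n}Q_tHQ_t\preceq D,\qquad2\mathcal T(D)\preceq H/2.\tag{12}$$

*Part (a).* Let $z$ be the least nonnegative number with $\sum_{t<n}Z_t\preceq zH$. By (10)–(12),
$$\sum_{t<n}\mathbb Ee_te_t^\top\preceq\rho^2\sum_{t<n}P_t^2+\sum_{t<n}Q_t\Big(\sum_{k<n}Z_k\Big)Q_t\preceq\frac{2\rho^2}\alpha A+zD.$$
Applying $2\mathcal T$ gives $z\le2ns^2+4\rho^2\chi/\alpha+z/2$. Thus $z\le4ns^2+256\rho^2\chi$.

Take the squared norm of the second identity in (11) with respect to the pseudoinverse $H^+$. Since $(P_t-I)^2\preceq6I$,
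$$n^2\mathbb E\|\bar e\|_H^2\le2p\rho^2/\eta+6pz.$$
This proves (a).

*Part (b).* If $e_0=0$, induction using (11) and (12) gives $Z_t\preceq4s^2H$ for all $t<n$. Hence $n^2H\,\mathbb E[\bar e\bar e^\top]H\preceq24ns^2H$. ∎

**Proof of Lemma 3.** Fix $j$, condition on the earlier runs, and fix a vector $\phi\ne0$. Put $f=(H_{\omega_j}+I/n)^{-1}\phi$ and $\ell=\phi^\top f$. Given the features of one artificial run, $\phi^\top u_h$ is centered Gaussian with variance
$$\varsigma^2=\|M^\top\phi\|^2+\sum_\nu\frac g{\omega_j(\phi_\nu)}(\phi^\top c_\nu)^2.$$
By (2) and Cauchy–Schwarz,
$$\ell^2\le\varsigma^2\Big(\|f\|^2+\sum_\nu\frac{\omega_j(\phi_\nu)}g(\phi_\nu^\top f)^2\Big).$$
The bracket has mean $n\ell$. By Markov's inequality, $\varsigma^2\ge\ell/(2n)$ with probability at least $1/2$. A squared standard Gaussian exceeds $2/5$ with probability above $1/2$. Therefore
$$\mathbb P(\hat\ell_j(\phi)<\ell_j(\phi))\le(3/4)^m.$$

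The algorithms make $\tilde O(NT)$ evaluations of these functions. Each is at a vector played after, and independently of, the relevant runs. The original and modified algorithms can thus be coupled to agree except with probability $\tilde O(NT)(3/4)^m$. Regret is at most $2NT$, which proves the first claim.

After the replacement, we show $\omega_j\ell_j\le\kappa$ by induction. Initially, $\omega_0\ell_0\le2^{-J}gn\le1$. Weights only increase, so $\ell_{j+1}\le\ell_j$. A weight doubles only when $2\omega_j\ell_j\le\kappa$. This proves the matrix inequality.

For the artificial runs, Lemma 2(a) applies with $w^\circ=0$, $s=\rho=1$ and $\chi=n$. It gives $\mathbb E[\omega_j\hat\ell_j]\le Cmp$. Also, $\mathbb E[\omega_j\ell_j]\le p$. By Markov's inequality, each doubling is refused with probability at most $Cmp/\kappa$. If none of the $J$ doublings is refused, the final weight is one. ∎

**Proof of Lemma 4.** The Gaussian $a^\top(w_0-w)$ has a mean of magnitude at most its standard deviation. Each of the events $Y_j^\circ\ge\mu$ and $Y_j^\circ\le\mu$ therefore has probability at least $\Phi(-1)/2>0.079$, where $\Phi$ is the standard normal distribution function.

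Call $j$ good if $|Y_j-Y_j^\circ|\le1/n$. By Hoeffding's inequality, the following hold except with probability $(KNT)^{-2}$:

- More than $m/20$ good indices have $Y_j^\circ\ge\mu$.
- More than $m/20$ good indices have $Y_j^\circ\le\mu$.
- At most $m/40$ indices are bad.

The first two statements give coverage. Suppose a retained prediction is at distance $1/n+z$ from $\mu$, with $z>0$. Then at least $m/40$ good indices have $|Y_j^\circ-\mu|\ge z$. Consequently,
$$W\le\frac4n+2\Big(\frac{40}m\sum_j(Y_j^\circ-\mu)^2\Big)^{1/2}.$$
On the exceptional event, $W\le2$. Squaring and taking expectations completes the proof. ∎

## Appendix B. Supporting Results for Net-Recompute

Throughout, $n\ge n^*$. In particular, $\lambda\ge n^{-2}$.

**Accuracy of ridge runs.** Lemma 3 and the inequality $G_i\succeq\lambda n(H_i+I/n)$ give
$$\omega_i(\mathbf x)\mathbf x\mathbf x^\top\preceq\kappa'G_i.$$
The same holds on every subset of coordinates. Lemma 2 therefore applies to ridge runs with $\chi=2\kappa'$, where $H$ is the relevant principal submatrix $G$ of $G_i$.

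For a ridge run with a fixed start, let $w^\circ$ minimize
$$F(w)=\mathbb E[\omega_i(y-\phi^\top w)^2]+\lambda\|w-w_0\|^2,$$
and put $F^\circ=F(w^\circ)$. The stochastic gradient at $w^\circ$ is centered, with covariance at most $\kappa'F^\circ G$. Also, $\|w_0-w^\circ\|^2\le F^\circ/\lambda$. For any run of length at least $n_0$, Lemma 2(a) gives
$$\mathbb EF(\bar w)-F^\circ=\mathbb E\|\bar w-w^\circ\|_G^2\le\delta^2F^\circ,\tag{13}$$
where
$$\delta^2=Cp\kappa'\Big(\frac1{n_0}+\frac1{\lambda n_0^2}\Big)\le\frac{Cg^5p^{10}}{\sigma^6n}.$$
We choose $C_1$ so that $\delta\le10^{-5}/(gp^5)$.

**Proof of Proposition 3.** Fix a node and write $G=G_i$.

*Spectral approximation.* Define the lower triangular matrix $U$ by
$$(Ub)_l=(b_l-a_l^\top b_{<l})/\tau_l.$$
This is Gram–Schmidt orthogonalization in the inner product $G$, so $UGU^\top=I$. Triangularity and (4) give
$$U_{cc}S_iU_{cc}^\top=I,\qquad\|b_{<l}\|_{G_{<l}^{-1}}=\|(Ub)_{<l}\|,\tag{14}$$
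where $G_{<l}$ is the leading principal submatrix of order $l-1$.

Suppose the scales are valid. By (5), the diagonal entries of $U_{cc}B_i$ lie in $[1/4,1]$. Each off-diagonal entry has magnitude at most $\gamma_l/\tau_l\le1/(8d_c)$. The off-diagonal part thus has norm at most $1/8$, and all singular values lie in $[1/8,9/8]$. With (14), this proves (8).

*Scales.* Put $z=(-\hat a_l,1,0,\ldots,0)$. Then
$$\|z\|_G^2=\tau_l^2+\|\hat a_l-a_l\|_{G_{<l}}^2.$$
By (13) and Markov's inequality, this is at most $4\tau_l^2/3$ except with probability $3\delta^2$. Given $z$, the empirical estimate has mean $\|z\|_G^2$ and variance at most $\kappa'\|z\|_G^4/n_0\le\delta^2\|z\|_G^4$. By Chebyshev's inequality, its relative error is at most $1/2$ except with probability $4\delta^2$.

When both bounds hold, the estimate lies in $[\tau_l^2/2,2\tau_l^2]$, also after clipping. The scale is then valid.

*Agreement.* Condition on valid scales. For any fixed $z,z'$, the uniform shift gives
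$$\mathbb P(\operatorname{round}_l(z)\ne\operatorname{round}_l(z'))\le|z-z'|/\gamma_l.$$
The vector $b^j_{<l}$ of Definition 2 depends only on shifts with index below $l$. A fresh $\hat a_l$ is independent of all shifts. By (14), $\|b^j_{<l}\|_{G_{<l}^{-1}}\le2$. Cauchy–Schwarz and (13) now give
$$\mathbb P\big(\operatorname{round}_l(\hat a_l^\top b^j_{<l})\ne b^j_l\big)\le\frac{2\delta\tau_l}{\gamma_l}\le64d_c\delta.$$
If none of these events occurs, induction on $l$ shows that every recomputed column equals $b^j$. There are at most $3d_c^4$ such events per node. The total failure probability is at most
$$g(7d_c\delta^2+192d_c^5\delta)\le200gp^5\delta<1/400.\qquad∎$$

**Proof of Lemma 5.** We use the Berlekamp–Massey algorithm (Massey 1969). Given the first $2d$ terms of a sequence over a field that satisfies a linear recurrence of order at most $d$, it finds the shortest recurrence using $O(d)$ field elements and $O(d^2)$ operations.

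Assume $v\ne0$. Let $\mu(z)=\sum_{k\le r}\mu_kz^k$ be the monic polynomial of least degree with $\mu(A)v=0$. It divides the characteristic polynomial, so its coefficients are integers and $1\le|\mu_0|\le\det A\le2^{Ld}$. The vector
$$y=\mu_0A^{-1}v=-\sum_{k\ge1}\mu_kA^{k-1}v$$
is integral.

The Hankel matrix $(v^\top A^{k+l}v)_{0\le k,l<r}$ is the Gram matrix of independent vectors. Its determinant is a positive integer of size at most $2^{4Ld^2}$. Draw $d$ independent uniform primes from $[2^{10L},2^{11L}]$ by rejection sampling, with $O(L^2)$ trials each. This interval contains at least $2^{10L}$ primes, and at most $d^2$ of them divide the determinant. With probability at least $1-2^{-L}$, the draws succeed, are distinct, and avoid these divisors.

For each such prime $q$, the Hankel matrix is invertible modulo $q$. The shortest recurrence of the sequence $v^\top A^kv\bmod q$ is therefore $\mu\bmod q$. We find it with at most $2d$ products.

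*First pass.* Keep only $\mu_0\bmod q$ for each prime. Recover $\mu_0$ by the Chinese remainder theorem, using $O(dL)$ bits.

*Second pass.* Take the shortest initial list of primes whose product $P$ is at least $2^{L+2}|\mu_0|$. Then
$$|y_j|\le P/4,\qquad P/|\mu_0|\le2^{12L+2}.$$
For each prime in this list, recompute $\mu\bmod q$ and obtain $y\bmod q$ by Horner's rule. This takes at most $3d$ products. The Chinese remainder formula gives
$$\frac{y_j}P\equiv\sum_q\frac{y_j(P/q)^{-1}\bmod q}{q}\pmod1.$$
Maintain this sum modulo one, with $14L$ fractional bits per coordinate. Its error is at most $d2^{-14L}\le2^{-13L}$. Since $|y_j/P|\le1/4$, its representative in $[-1/2,1/2)$ approximates $y_j/P$ to that accuracy. Multiplying by $P/\mu_0$ and rounding gives $(A^{-1}v)_j$ to within one. ∎

**Proof of Proposition 4.** *Local estimates.* By (2), the error in Step 1 is $e_i'+e_i''$. Here $e_i'$ is the error with noiseless rewards, and $e_i''$ is the output of a run started at zero with the noises as labels. Lemma 2(b) gives
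$$\mathbb E[e_i''e_i''^\top]\preceq C\sigma^2G_i^{-1}/n.$$
For the noiseless run,
$$F^\circ+\|w^\circ-\theta_i\|_{G_i}^2=F(\theta_i)=\lambda\|w_{0,i}-\theta_i\|^2.$$
Using (13) and $\delta\le1$, we get
$$\mathbb E\|e_i'\|_{G_i}^2\le2\lambda\,\mathbb E\|w_{0,i}-\theta_i\|^2\le4\lambda gp.$$

*Averaging.* Put $\tilde S=\sum_i\tilde S_i$, and split $u=\hat\theta_c-\theta_c$ correspondingly as $u'+u''$. The weight matrices are independent of Step 1. Given the features, the $e_i''$ are independent and centered. By (4) and (8), their shared blocks have covariance at most $C\sigma^2\tilde S_i^{-1}/n$. Conditionally on the weight matrices,
$$\mathbb E\|u''\|_{\tilde S}^2\le\frac{C\sigma^2}n\sum_i\operatorname{tr}(\tilde S^{-1}\tilde S_i)=\frac{C\sigma^2d_c}n.$$
The weighted average is an orthogonal projection, so
$$\|u'\|_{\tilde S}^2\le\sum_i\|e'_{i,c}\|_{\tilde S_i}^2\le2\sum_i\|e_i'\|_{G_i}^2.$$
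Since $\lambda g^2=\sigma^2/n$ and $\sum_iS_i\preceq64\tilde S$,
$$\sum_i\mathbb E\|u\|_{S_i}^2\le C\sigma^2p/n.\tag{15}$$

*Refitting.* Condition on Steps 1–3, and let $v_0$ be the node-specific block of $w_{0,i}-\theta_i$. In error coordinates, the noiseless part of Step 4 has objective
$$F(v)=\|(v,u)\|_{H_i}^2+\lambda\|v-v_0\|^2.$$
Evaluating it at the minimizer in (4) gives $F^\circ\le2\|u\|_{S_i}^2+2\lambda\|v_0\|^2$. By (13), the expected objective at the output is at most $2F^\circ$. By Lemma 2(b), the new noise adds at most $C\sigma^2d_{i,s}/n$. Thus
$$\mathbb E\|f_i\|_{H_i}^2\le C\big(\mathbb E\|u\|_{S_i}^2+\lambda gp+\sigma^2d_{i,s}/n\big).$$
Summing over the group and using (15) proves the first claim.

*Finite precision in Step 3.* The bounds on the local estimates give $\mathbb E\|e_i'+e_i''\|^2\le n^2$. Hence all $\|\hat\theta_{i,c}\|\le2n^2$, except with probability $g/n^2$. Assume this event and the event of Proposition 3.

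The eigenvalues of every $\tilde S_i$ then lie in $[\lambda/64,4]$. All entries of all $B_i$ are integer multiples of $\gamma=2^{-k}/(8d_c)$, where $2^{-k}\ge\sqrt\lambda/4$ is the smallest possible scale. Apply Lemma 5 to
$$A=\gamma^{-2}\tilde S,\qquad v=\gamma^{-2}n^{10}\sum_i\tilde S_i\hat\theta_{i,c}^{\rm rounded}.$$
Both are integral. Their entries, and those of $A^{-1}v$, are bounded by $n^{O(1)}$. We can therefore take $L=O(\log n)$ and fix the budgets accordingly.

Except with probability $2^{-L}$, the computed shared estimate differs from the ideal one by a vector $\tilde u$ with
$$\|\tilde u\|\le(256/\lambda+1)\sqrt{d_c}\,n^{-10}\le n^{-6}.$$
By linearity, the resulting change $\tilde v_i$ in Step 4 is the output of a ridge run started at zero with labels $-\mathbf x_c^\top\tilde u$. By (13), $\lambda\mathbb E\|\tilde v_i\|^2\le2\|\tilde u\|^2$. Markov's inequality shows that $\|(\tilde v_i,\tilde u)\|\le1/n$ at every node, except with probability $3g/n^8$.

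The failure probabilities sum to at most $1/400+g/n^2+2^{-L}+3g/n^8\le1/200$. ∎
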